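\documentclass[11pt,a4paper]{amsart}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\UU}{\mathbb U}
\newcommand{\XX}{\mathbb X}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\newcommand{\calH}{\mathcal H}
\newcommand{\calK}{\mathcal K}
\newcommand{\calT}{\mathcal T}
\newcommand{\calV}{\mathcal V}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}
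\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title[Sharpness of the subspace turnpike theorem]{Sharpness of the subspace turnpike theorem for infinite-dimensional linear port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under reachability assumptions, energy-optimal trajectories of a linear port-Hamiltonian system have a turnpike at the kernel of the dissipation operator $R$, provided that $R$ has a spectral gap at zero. We show that this condition cannot be dropped for any $R$. Given $R$ without a gap and a sublinear function $f$, we construct a single-input system, subject to the same reachability assumptions, whose optimal trajectories keep a distance of at least $f(T)$ from $\ker R$ during most of every long horizon $T$. Linear growth is impossible. The turnpike also fails for a suitably actuated Timoshenko beam whose damping vanishes to infinite order at the clamped end. Finally, if $R\neq0$ has an infinite-dimensional kernel, then no pointwise turnpike rate is valid for all systems with this $R$, even if there is a gap.
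\end{abstract}

\maketitle

\section{Introduction}
A port-Hamiltonian system comes with a natural cost functional, namely the energy that enters through its ports. Schaller et al.\ \cite{SPFWM} showed that in finite dimensions the minimizers of this singular functional spend most of their time near the subspace on which no energy is dissipated. This subspace turnpike has since been established for descriptor systems \cite{FMPSW} and, with a manifold in place of the subspace, for nonlinear systems \cite{Kar}.

On a Hilbert space $\calH$, Philipp, Schaller, Faulwasser, Maschke and Worthmann \cite{PSFMW} studied the optimal control problem (OCP)
\begin{subequations}\label{e:ocp}
\begin{align}
\min_{u(t)\in\UU}\ &\int_0^T\Re\<u(t),y(t)\>\,dt\\
\dot x&=(J-R)x+Bu,\qquad y=B^*x,\label{e:dyn}\\
x(0)&=x_0,\qquad x(T)=x_T,
\end{align}
\end{subequations}
with $J$ skew-adjoint, $R\ge0$ self-adjoint and finitely many bounded inputs. They proved that $\int_0^T\dist^2(x^\star(t),\ker R)\,dt$ is bounded in $T$ along optimal trajectories if $x_0$ can be steered to $0$, $0$ can be steered to $x_T$, and
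\begin{equation}\label{e:gap}
0\text{ is not an accumulation point of the spectrum of }R.\tag{G}
\end{equation}
Condition \eqref{e:gap} is restrictive. For instance, it excludes damping coefficients that fade out continuously. It is equivalent to the inequality $\dist(z,\ker R)\le C\|R^{1/2}z\|$ on $\dom R^{1/2}$. However, this inequality is only needed along optimal trajectories, so one may hope that a turnpike survives without \eqref{e:gap}. The simulations in \cite{PSFMW} raise a second hope: the distance to $\ker R$ at time $T/2$ decreases with $T$, perhaps at a universal rate.

We determine the limits of both kinds of improvement. Each of our examples has one complex input, $x_T=0$, and one fixed initial state that can be steered to zero within the control constraints.
\begin{itemize}
\item For \emph{every} $R$ violating \eqref{e:gap} and every $f(T)=o(T)$ there are $J$, $B$ and $x_0$ such that $\dist(x^\star(t),\ker R)\ge f(T)$ on all but a vanishing fraction of $[0,T]$ (Theorem~\ref{t:main}). The distance is $o(T)$ along any trajectory with controls in $\UU$ (Proposition~\ref{p:upper}). Hence, for given $R$, the best general bound on the turnpike integral is $O(1)$ if \eqref{e:gap} holds and $o(T^3)$ otherwise.
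\item Let the damping of the Timoshenko beam from \cite{PSFMW} be positive except at the clamped end, where it vanishes to infinite order. For a suitable actuator and initial state, the turnpike integral is then not $O(T^\gamma)$ for any $\gamma<1$, although it is always $O(T)$ (Theorem~\ref{t:beam}).
\item For every $R\ne0$ with $\dim\ker R=\infty$, with or without \eqref{e:gap}, there are systems for which the distance to $\ker R$ near $t=T/2$ exceeds any prescribed decay rate along a sequence of horizons (Theorem~\ref{t:rate}).
\end{itemize}

We know of no earlier converse to the theorem of \cite{PSFMW}. The closest negative results concern regular linear-quadratic problems. Guglielmi and Li \cite{GL} derive necessary conditions for turnpikes that are uniform in the initial state. Zuyev and Tr\'elat \cite[Prop.~2.2]{ZT} show, for undamped oscillators with free terminal state, that the turnpike integral is unbounded as $T$ grows and $x_0$ runs through the unit ball. For exactly controllable initial states it is bounded in their setting \cite[Cor.~2.1]{ZT}. Averaged turnpikes under weak observability are treated in \cite{HZ}. Our constructions use three known ideas. Multiple imaginary characteristic roots produce polynomially growing extremals in finite dimensions, see \cite{FLT}. Moment problems can be solved by canonical products and multipliers \cite{FR}. A passive system in general has many storage functions \cite{Wil} and therefore many port-Hamiltonian representations \cite{BMV}.

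Section~\ref{s:ocp} fixes the setting and proves the upper bound. Section~\ref{s:nogap} deals with the failure of \eqref{e:gap}, and Section~\ref{s:rate} with pointwise rates. We conclude in Section~\ref{s:con}.

\section{The Optimal Control Problem}\label{s:ocp}
We adopt the setting of \cite{PSFMW}. The Hilbert space $\calH$ is complex and separable, and its scalar product is linear in the first entry. One of the operators $J=-J^*$ and $R=R^*\ge0$ is relatively bounded with respect to the other, with bound less than one. Then $A:=J-R$ generates a contraction semigroup $\calT$. The map $B:\C^m\to\calH$ is linear, $\UU\subset\C^m$ is a compact convex neighborhood of $0$, and solutions of \eqref{e:dyn} are mild. A trajectory is \emph{admissible} if it satisfies all constraints in \eqref{e:ocp}. We fix $T_0>0$ and write $\XX$ for the set of states that can be steered to $0$ in time $T_0$ by a control with values in $\UU$.

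From now on $x_T=0$. For $x_0\in\XX$ and $T\ge T_0$ we set
$$
D(T):=\sup\Big\{\int_0^T\dist^2(x^\star(t),\ker R)\,dt\;:\;x^\star\text{ is optimal for \eqref{e:ocp}}\Big\}.
$$
We use three facts from \cite[Prop.~2, Thms.~4 and 6]{PSFMW}. The cost of an admissible trajectory equals $\int_0^T\|R^{1/2}x\|^2\,dt-\frac12\|x_0\|^2$. Optimal trajectories exist whenever admissible ones do. If \eqref{e:gap} holds, then $D$ is bounded.

In our constructions $m=1$ and $Bu=bu$ with $b\in\calH$. The set $\UU\subset\C$ is arbitrary but fixed, and $\tau:=\min\{1,T_0/2\}$. By $E$ we denote the spectral measure of $R$, by $\wh g(s)=\int e^{-st}g(t)\,dt$ the Laplace transform, and $r_-:=\max\{0,-r\}$. The notation $\alpha\asymp\beta$ means $c\beta\le\alpha\le C\beta$ with positive constants $c,C$. Every solution of \eqref{e:dyn} satisfies
\begin{equation}\label{e:laplace}
(s-A)\int_0^{t_1}e^{-st}x(t)\,dt=B\int_0^{t_1}e^{-st}u(t)\,dt-\big[e^{-st}x(t)\big]_0^{t_1},\qquad s\in\C .
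\end{equation}

\subsection{Two auxiliary lemmas}
The first lemma locates optimal trajectories without any information on where the control constraint is active.

\begin{lem}\label{l:compare}
Let $Z=R^{1/2}$, or let $Z=\<\cdot,\eta\>$ if $R=\kappa\<\cdot,\eta\>\eta$ with $\kappa>0$. Let $\wt v$ be an $L^2$-function on $(0,T)$ such that $\<Zx,\wt v\>_{L^2}$ has the same value for all admissible $x$. If $x^\star$ is optimal and $x$ is admissible, then
$\|Zx^\star-\wt v\|_{L^2}\le\|Zx-\wt v\|_{L^2}$.
\end{lem}
\begin{proof}
On admissible trajectories, $\|Zx-\wt v\|_{L^2}^2$ differs by a constant from $\|Zx\|_{L^2}^2$, which is minimized by $x^\star$.
\end{proof}

The second lemma allows us to replace $R$ by a compression.

\begin{lem}\label{l:embed}
Let $\calV$ be a closed subspace of $\ran E([0,M])$, where $M<\infty$. Let $R_\calV$ be the compression of $R$ to $\calV$, and let $J_\calV$ be skew-adjoint in $\calV$. Then there is a skew-adjoint $J$ in $\calH$ such that $R$ has $J$-bound at most $\frac12$ and, for $b,x_0\in\calV$, the OCPs for $(J,R,b)$ and $(J_\calV,R_\calV,b)$ have the same trajectories and costs.
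\end{lem}
\begin{proof}
Decompose $\calH=(\calV\oplus\calV')\oplus\ran E((M,\infty))$. Write $R$ and define $J$ by
$$
R=\begin{pmatrix}R_\calV&K^*\\K&R'\end{pmatrix}\oplus R_\infty,\qquad
J:=\begin{pmatrix}J_\calV&-K^*\\K&0\end{pmatrix}\oplus2iR_\infty .
$$
Since $K$ is bounded, $J$ is skew-adjoint. Moreover, $\|Rx\|\le M\|x\|+\frac12\|Jx\|$. On $\dom J_\calV$ we have $J-R=J_\calV-R_\calV$, so the two semigroups agree on $\calV$.
\end{proof}

\subsection{A growth bound for all trajectories}
The following bound uses neither \eqref{e:gap} nor optimality.

\begin{prop}\label{p:upper}
For fixed $J$, $R$, $B$ and $x_0$, the solutions of \eqref{e:dyn} with $x(0)=x_0$ satisfy $\dist(x(t),\ker R)=o(t)$ as $t\to\infty$, uniformly over all controls with values in $\UU$. In particular, $D(T)=o(T^3)$.
\end{prop}
\begin{proof}
Let $\calH_p$ be the closed span of the spaces $\ker(A-i\om)$, $\om\in\R$. It is $\calT$-invariant, and it lies in $\ker R$ because $\Re\<Az,z\>=-\|R^{1/2}z\|^2$. After decomposing the columns of $B$, it therefore suffices to show that $\|\int_0^t\calT(r)b\,w(r)\,dr\|=o(t)$ for $b\perp\calH_p$, uniformly over scalar functions with $|w|\le1$.

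Let $\wt\calT$ be a unitary dilation of $\calT$ (Sz.-Nagy), and let $\mu$ be the spectral measure of $b$ for $\wt\calT$. By the mean ergodic theorem, $t^{-1}\int_0^te^{-i\om r}\calT(r)b\,dr$ converges to some $b_\om\in\ker(A-i\om)$. Thus $\mu(\{\om\})=\<b_\om,b\>=0$ for all $\om$. Wiener's theorem on continuous measures now gives
$$
\Big\|\int_0^t\calT(r)b\,w(r)\,dr\Big\|^2\le\Big\|\int_0^t\wt\calT(r)b\,w(r)\,dr\Big\|^2\le t\int_{-t}^t|\<\wt\calT(r)b,b\>|\,dr=o(t^2),
$$
as required.
\end{proof}

\section{Turnpike analysis without a spectral gap}\label{s:nogap}
We start with a system that does satisfy \eqref{e:gap} and whose optimal trajectories travel very far along $\ker R$. A change of the Hamiltonian will then make $R$ injective without changing the OCP.

\subsection{An example with dissipation of rank one}\label{s:model}
The transfer function from the input to the damper will have double zeros $s_k$ close to the imaginary axis, so that motions of the form $te^{s_kt}$ are lossless. An eigenvalue of $J$ next to $s_k$ allows a bounded control to sustain them.

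Set $\om_0=0$, $\om_k=10^k$ for $k\ge1$, and $\Lambda=\{0\}\cup\{\om_k,\om_k+1:k\ge1\}$. The example depends on parameters $\kappa\in(0,1]$ and $\rho_k\in(0,\frac14]$, $k\ge1$. \emph{In Subsections~\ref{s:model} and \ref{s:main}, the constants $c$ and $C$ and all implied constants depend only on $T_0$ and $\UU$.} Define $s_k=i\om_k-\rho_k$ and
$$
\Phi(s)=\frac1s\prod_{k\ge1}F_k(s),\qquad F_k(s)=\frac{(s-s_k)^2}{(s-i\om_k)(s-i\om_k-i)} .
$$
If $|s-i\om_k|\ge2$, then $|F_k(s)|\ge\frac12$ and $|F_k(s)-1|\le3|s-i\om_k|^{-1}$. The sum of $|s-i\om_k|^{-1}$ over these $k$ is bounded uniformly in $s$, and it tends to zero on the circles $\Gamma_n=\{|s|=2\om_n\}$. Consequently,
\begin{equation}\label{e:Phi}
|s\Phi(s)|\asymp1\ \text{ on }\Omega:=\bigcap_{k\ge0}\{|s-i\om_k|\ge2\},\qquad\sup_{s\in\Gamma_n}|s\Phi(s)-1|\to0 .
\end{equation}
For the same reason, the residues $a_\la$ of $\Phi$ at $i\la$, $\la\in\Lambda$, satisfy $0<|a_\la|\le C/(1+\la)$ and $|a_{\om_k}|\le C\rho_k^2/\om_k$. Cauchy's formula on $\Gamma_n$ yields $\Phi(s)=\sum_\la a_\la/(s-i\la)$.

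On $\calK=\ell^2(\Lambda)$ we consider the system given by
$$
J_0=\diag(i\la),\qquad b_\la=(1+\la)^{-1/2},\qquad\eta_\la=\overline{a_\la}/b_\la,\qquad R_0=\kappa\<\cdot,\eta\>\eta ,
$$
and $A=J_0-R_0$. Note that $0<|\eta_\la|\le Cb_\la$ and $|\eta_{\om_k}|\le C\rho_k^2$. Put
$$
L(s)x=\<(s-J_0)^{-1}x,\eta\>,\qquad m(s)=L(s)\eta,
$$
so that $L(s)b=\Phi(s)$. Taking residues shows that $L(\cdot)x\equiv0$ only for $x=0$.

\begin{lem}\label{l:coord}
There is an absolute constant $\kappa_0\in(0,1]$ such that for $\kappa\le\kappa_0$ there are linear functionals $p_k,q_k$ on $\calK$ of norm at most $C$ with $p_k(b)=q_k(b)=0$ and
\begin{equation}\label{e:pq}
p_k(Ax)=s_kp_k(x)+\<x,\eta\>,\qquad q_k(Ax)=s_kq_k(x)+p_k(x),\qquad x\in\dom A .
\end{equation}
If $\<x,\eta\>=0$ and $p_k(x)=q_k(x)=0$ for all $k\ge1$, then $x=0$.
\end{lem}
\begin{proof}
We have $|s_k-i\la|\ge1$ for $\la\ne\om_k$, and $|\eta_{\om_k}|\le C|s_k-i\om_k|^2$. Hence $\|L(s_k)\|+\|L'(s_k)\|\le C$, and $\kappa|m(s_k)|\le\frac12$ if $\kappa_0$ is small. With $N=-L/(1+\kappa m)$, set $p_k=N(s_k)$ and $q_k=N'(s_k)$. These functionals are uniformly bounded, and they annihilate $b$ since $s_k$ is a double zero of $\Phi$. From $L(s)Ax=sL(s)x-(1+\kappa m(s))\<x,\eta\>$ we get $N(s)Ax=sN(s)x+\<x,\eta\>$. This identity and its derivative at $s_k$ are \eqref{e:pq}.

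For $x$ as in the last claim, $L(\cdot)x$ vanishes twice at every $s_k$, so $L(\cdot)x/\Phi$ is entire. On $\Gamma_n$ we have $|s/(s-i\la)|\le3$ for all $\la\in\Lambda$. By dominated convergence, $sL(s)x\to\<x,\eta\>=0$ uniformly on $\Gamma_n$. Now \eqref{e:Phi} and the maximum principle give $L(\cdot)x\equiv0$.
\end{proof}

\begin{prop}\label{p:model}
There are numbers $c_k>0$, depending only on $k$, $T_0$ and $\UU$, with the following property. For every $\kappa\le\kappa_0$ and every sequence $(\rho_k)$ there is $x_0\in\XX$ such that all optimal trajectories of the system $(J_0,R_0,b)$ satisfy
\begin{equation}\label{e:profile}
\big|q_k(x^\star(t))-c_ke^{i\om_kt}\,t\,(1-t/T)^2\big|\le C\sqrt T,\qquad t\in[0,T],
\end{equation}
whenever $T\ge\max\{T_0,2\}$ and $\rho_kT^2\le1$.
\end{prop}
\begin{proof}
\emph{Step 1: Controls that address a single zero.} Fix a Gevrey function $\vphi$ of order two with support in $[0,\tau]$ and integral one, so that $|\wh\vphi(s)|\le C\exp(\tau(\Re s)_--c|s|^{1/2})$. Define
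$$
W=\frac{1+\kappa m}{\Phi},\quad\Psi_k(s)=\wh\vphi(s-s_k)\prod_{j\ne k}\Big(\frac{s-s_j}{s_k-s_j}\Big)^2,\quad U_k(s)=(s-s_k)^2\Psi_k(s)W(s).
$$
The only possible poles of $W$ are the $s_j$, and their order is at most two. Hence $U_k$ is entire. Since $\log(1+r)\le4r^{1/4}$ and $\sum_{j\ne k}|\om_j-\om_k|^{-1/4}\le C$, the product is bounded by $\exp(C|s-s_k|^{1/4})$. By \eqref{e:Phi}, $|W(s)|\le C|s|$ on $\Omega$. Using the maximum principle on the discs that form $\C\setminus\Omega$, we obtain
$$
|\Psi_k(s)|+|U_k(s)|\le C_k\exp\big(\tau(\Re s)_--c|s|^{1/2}\big),\qquad s\in\C,
$$
with $C_k$ independent of $\kappa$ and $(\rho_j)$. By the Paley--Wiener theorem, $\Psi_k=\wh\psi_k$ and $U_k=\wh u_k$ for smooth functions $\psi_k,u_k$ supported in $[0,\tau]$. Their $L^1$-norms are bounded by a number $M_k\ge1$, again independent of $\kappa$ and $(\rho_j)$. As $W(i\la)=\kappa\eta_\la/b_\la$ for $\la\in\Lambda$, we have
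\begin{equation}\label{e:values}
\wh\psi_k(s_k)=1,\qquad|\wh u_k(i\om_k)|\le CM_k\rho_k^2 .
\end{equation}

\emph{Step 2: Slowly varying amplitudes.} Let $T\ge T_0$, $S=T-\tau\ge T/2$ and $\alpha=\rho_kS$. Consider the probability density $e^{2\alpha\theta}/I$ on $[0,1]$, with normalizing constant $I$, mean $\mu$ and variance $\sigma^2$. Put
$$
G_\alpha(\theta)=\frac{e^{\alpha\theta}}{I}\Big(\frac{\mu(\theta-\mu)}{\sigma^2}-1\Big),\qquad g_k(t)=\frac1S\,G_\alpha\Big(\frac tS\Big),\quad t\in[0,T].
$$
By construction,
\begin{equation}\label{e:moments}
\int_0^Se^{\rho_kt}g_k(t)\,dt=-1,\qquad\int_0^Ste^{\rho_kt}g_k(t)\,dt=0 .
\end{equation}
We have $I\ge e^{2\alpha}/(1+2\alpha)$. The density is thus at most $1+2\alpha$, which forces $\sigma^2\ge c(1+\alpha)^{-2}$. It follows that $(1+\alpha)|G_\alpha|+|G_\alpha'|\le C(1+\alpha)^4e^{-\alpha}\le C$ on $[0,T/S]$, and so
\begin{equation}\label{e:g}
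|g_k|\le C/T,\qquad|g_k'|+\rho_k|g_k|\le C/T^2\qquad\text{on }[0,T].
\end{equation}
On $[0,S]$, let $h_k$ solve $(\partial_t+\rho_k)^2h_k=g_k$ with $h_k(0)=0$ and $h_k'(0)=1$. By \eqref{e:moments}, $h_k(S)=h_k'(S)=0$. We extend $h_k$ by zero for $t>S$ and by $\chi(t)te^{-\rho_kt}$ for $t<0$, where $\chi$ is a fixed smooth function with $\chi=0$ on $(-\infty,-2]$ and $\chi=1$ on $[-1,0]$. Then $h_k\in C^1(\R)$, and
\begin{equation}\label{e:h}
|h_k'|+\rho_k|h_k|\le C\quad\text{on }\R .
\end{equation}
Indeed, on $[0,S]$ variation of constants first gives $|h_k'+\rho_kh_k|\le1+\|g_k\|_{L^1}\le C$, and then $\rho_k|h_k|\le C$.

\emph{Step 3: An admissible trajectory.} Let $z_k(t)=e^{i\om_kt}h_k(t)$. By \eqref{e:values} and \eqref{e:h},
$$
|(u_k*z_k)(t)|\le|\wh u_k(i\om_k)|\,|h_k(t)|+M_k\|h_k'\|_\infty\le CM_k .
$$
Set $c_k=c2^{-k}/M_k$, with $c$ so small that $u=\sum_kc_k\,u_k*z_k$ takes its values in $\UU$. Let $x$ be the response to $u$ with $x(-2)=0$, and put $v=\<x,\eta\>$ and $x_0=x(0)$. The restriction of $u$ to $[-2,0]$ does not depend on $T$, and hence neither does $x_0$. The transfer function from $u$ to $v$ is $1/W$, so that
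$$
v=\sum_kc_k\,\psi_k*(\partial_t-s_k)^2z_k .
$$
Both $u$ and $v$ vanish for $t\ge T$. Hence $e^{tJ_0}x(T)\perp\eta$ for all $t\ge0$, which means $L(\cdot)x(T)\equiv0$ and $x(T)=0$. Thus $x$ is admissible on $[0,T]$, and the choice $T=T_0$ shows that $x_0\in\XX$.

\emph{Step 4: Comparison.} Let $\wt v(t)=\sum_kc_ke^{i\om_kt}g_k(t)$. On $[-1,\infty)$ we have $(\partial_t-s_k)^2z_k=e^{i\om_kt}g_k\mathbf 1_{[0,S]}$. For $t\in[\tau,S]$, the first identity in \eqref{e:values} gives
$$
v(t)-\wt v(t)=\sum_kc_k\int_0^\tau\psi_k(r)e^{i\om_k(t-r)}\big(g_k(t-r)-e^{\rho_kr}g_k(t)\big)\,dr,
$$
which is $O(T^{-2})$ by \eqref{e:g}. On the rest of $[0,T]$, a set of measure at most $2$, both $v$ and $\wt v$ are $O(T^{-1})$. Therefore $\|v-\wt v\|_{L^2(0,T)}\le C/T$.

If $x^\circ$ is any admissible trajectory and $v^\circ=\<x^\circ,\eta\>$, then Lemma~\ref{l:coord} yields
\begin{equation}\label{e:chain}
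(\partial_t-s_k)\,p_k(x^\circ)=v^\circ,\qquad(\partial_t-s_k)\,q_k(x^\circ)=p_k(x^\circ).
\end{equation}
So the integrals of $v^\circ$ against $e^{-s_kt}$ and $te^{-s_kt}$ are determined by the boundary conditions. The function $e^{-i\om_kt}g_k(t)$ is a linear combination of these two. Hence Lemma~\ref{l:compare} applies, and $v^\star=\<x^\star,\eta\>$ satisfies $\|v^\star-\wt v\|_{L^2}\le C/T$.

Now let $T\ge2$ and $\rho_kT^2\le1$. From \eqref{e:chain}, $x^\star(T)=0$, the Cauchy--Schwarz inequality and \eqref{e:g} we obtain
\begin{align*}
q_k(x^\star(t))&=\int_t^T(r-t)e^{s_k(t-r)}v^\star(r)\,dr\\
&=e^{i\om_kt}\sum_jc_j\int_t^T(r-t)g_j(r)e^{i(\om_j-\om_k)r}\,dr+O(\sqrt T).
\end{align*}
For $j\ne k$, integration by parts and \eqref{e:g} show that the integral is $O(1)$. For $j=k$ we have $\alpha\le1/T$. Since $G_\alpha$ is smooth in $\alpha$ and $G_0(\theta)=6\theta-4$, this gives $g_k(r)=(6r-4T)/T^2+O(T^{-2})$. The integral therefore equals $t(1-t/T)^2+O(1)$, and \eqref{e:profile} follows.
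\end{proof}

\subsection{A proof of the necessity of the gap}\label{s:main}
We can now prove our main result.

\begin{thm}\label{t:main}
Let $R\ge0$ be a self-adjoint operator in $\calH$ that violates \eqref{e:gap}, and let $f:(0,\infty)\to(0,\infty)$ satisfy $f(T)/T\to0$ as $T\to\infty$. Then there are a skew-adjoint $J$, with respect to which $R$ has relative bound at most $\frac12$, a vector $b\in\calH$ and a state $x_0\in\XX$ with the following property. For every $\theta\in(0,\frac12)$ and all sufficiently large $T$, every optimal trajectory of \eqref{e:ocp} with $x_T=0$ satisfies
$$
\dist(x^\star(t),\ker R)\ge f(T)\qquad\text{for all }t\in[\theta T,(1-\theta)T].
$$
\end{thm}
\begin{proof}
Since \eqref{e:gap} fails, there are pairwise disjoint intervals $I_n\subset(0,1/n]$ and unit vectors $e_n\in\ran E(I_n)$. Set $\la_n=\<Re_n,e_n\>\in(0,1/n]$.

\emph{Step 1: Growth of the norm.} Choose $\max\{T_0,2\}\le T_1<T_2<\dots$ tending to infinity such that $f(T)+\sqrt T\le c_kT/k$ for $T\ge T_k$. As the $c_k$ do not depend on the parameters, we may apply Proposition~\ref{p:model} with $\rho_k=T_{k+1}^{-2}$ and any $\kappa\le\kappa_0$. For $T\in[T_k,T_{k+1}]$ and $t\in[\theta T,(1-\theta)T]$ it yields
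$$
C\|x^\star(t)\|\ge|q_k(x^\star(t))|\ge c_k\theta^3T-C\sqrt T\ge k\theta^3\big(f(T)+\sqrt T\big)-C\sqrt T .
$$
Thus $\|x^\star(t)\|\ge f(T)$ as soon as $k\theta^3\ge C$.

\emph{Step 2: A new Hamiltonian.} Let $\eps_k>0$ satisfy $\sum_k\eps_k/\rho_k\le\kappa/2$, and define an equivalent scalar product on $\calK$ by
$$
[x,x]=\|x\|^2+\sum_k\eps_k\big(|p_k(x)|^2+\rho_k^2|q_k(x)|^2\big).
$$
Abbreviate $v=\<x,\eta\>$, $p_k=p_k(x)$ and $q_k=q_k(x)$. For $x\in\dom A$, \eqref{e:pq} gives
$$
-\Re[Ax,x]=\kappa|v|^2+\sum_k\eps_k\big(\rho_k|p_k|^2+\rho_k^3|q_k|^2-\rho_k^2\Re p_k\overline{q_k}-\Re v\overline{p_k}\big).
$$
The right-hand side is a bounded Hermitian form. It therefore equals $[R_1x,x]$ with $R_1$ bounded and self-adjoint in $(\calK,[\cdot,\cdot])$. Using $|vp_k|\le\frac14\rho_k|p_k|^2+|v|^2/\rho_k$ and $2\rho_k|p_kq_k|\le|p_k|^2+\rho_k^2|q_k|^2$, we find
$$
\tfrac14d(x)\le[R_1x,x]\le2d(x),\qquad d(x):=\kappa|v|^2+\sum_k\eps_k\rho_k\big(|p_k|^2+\rho_k^2|q_k|^2\big).
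$$
So $R_1\ge0$, and $R_1$ is injective by the last claim of Lemma~\ref{l:coord}. On the subspace where $v=0$ and $p_j=q_j=0$ for $j<k$, which has codimension at most $2k-1$, we have $d(x)\le C[x,x]\sum_{j\ge k}\eps_j$. By the min-max principle, $R_1$ is compact, and its eigenvalues $r_1\ge r_2\ge\dots>0$ satisfy $r_1\le C\kappa$ and $r_{2k}\le C\sum_{j\ge k}\eps_j$. We fix first $\kappa$ and then the $\eps_k$ so small that
$$
r_n\le\la_{2n}\qquad\text{for all }n .
$$
The operator $J_1:=A+R_1$ is a bounded perturbation of $J_0$, so it generates a group. This group is unitary for $[\cdot,\cdot]$ because $\Re[J_1x,x]=0$. Hence $J_1$ is skew-adjoint in $(\calK,[\cdot,\cdot])$. The system $(J_1,R_1,b)$ has the same generator $A$ as before. It also has the same output, since $p_k(b)=q_k(b)=0$ implies $[x,b]=\<x,b\>$. Its optimal trajectories are therefore those of Step~1.

\emph{Step 3: Embedding.} Choose distinct odd indices $j_n$ with $\la_{j_n}\le r_n$. As $r_n\le\la_{2n}$, there is a unit vector $\wt e_n\in\operatorname{span}\{e_{2n},e_{j_n}\}$ with $\<R\wt e_n,\wt e_n\>=r_n$. The $\wt e_n$ lie in mutually orthogonal spectral subspaces of $R$. So they form an orthonormal basis of a subspace $\calV\subset\ran E((0,1])$, and $R_\calV=\diag(r_n)$. We identify $(\calK,[\cdot,\cdot])$ unitarily with $\calV$ in such a way that $R_1=R_\calV$, and apply Lemma~\ref{l:embed} with $J_\calV=J_1$. Since $\calV\perp\ker R$, the distance of $x^\star(t)$ to $\ker R$ is $[x^\star(t),x^\star(t)]^{1/2}$. This dominates the norm estimated in Step~1.
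\end{proof}

\begin{cor}\label{c:dichotomy}
For a self-adjoint $R\ge0$ the following are equivalent, where $J$, $B$ and $x_0\in\XX$ range over the setting of Section~\ref{s:ocp}.
\begin{itemize}
\item[(i)] $R$ satisfies \eqref{e:gap}.
\item[(ii)] $D$ is bounded for all $J$, $B$, $x_0$.
\item[(iii)] There is a positive function $g(T)=o(T^3)$ such that $\liminf_{T\to\infty}D(T)/g(T)$ is finite for all $J$, $B$, $x_0$.
\end{itemize}
\end{cor}
\begin{proof}
The implication (i)$\Rightarrow$(ii) is \cite[Thm.~6]{PSFMW}, and (ii)$\Rightarrow$(iii) is trivial. If (i) fails and $g$ is given, apply Theorem~\ref{t:main} with $f(T)=T(g(T)/T^3)^{1/4}$ and $\theta=\frac14$. Then $D(T)/g(T)\ge\frac12(T^3/g(T))^{1/2}$ for large $T$, and this tends to infinity.
\end{proof}

\begin{rem}
(a) Theorem~\ref{t:main} also rules out the weaker measure turnpike of \cite{SPFWM}, which bounds the time spent outside each neighborhood of $\ker R$.

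(b) The triples $(J_0,R_0,b)$ and $(J_1,R_1,b)$ describe the same OCP in equivalent norms. The turnpike towards $\ker R_0$ holds, whereas the one towards $\ker R_1=\{0\}$ fails. Having a turnpike at the conservative subspace is thus a property of the port-Hamiltonian representation, and not of the OCP alone.

(c) The operator $J$ is constructed from $R$ and $f$. We do not claim that the turnpike fails for every $J$.
\end{rem}

\subsection{The Timoshenko beam with fading damping}
Next we give an example in which $J$ is prescribed. On $\calH=L^2(0,1;\C^4)$ we take the beam operator of \cite{PSFMW},
$$
Jx=(x_2'-x_4,\;x_1',\;x_4',\;x_3'+x_1)^\top,
$$
defined on the $H^1$-functions with $x_2(0)=x_4(0)=x_1(1)=x_3(1)=0$. Thus $J=\Sigma\partial_z+\Sigma_0$ with constant matrices, where $\Sigma=\Sigma^*=\Sigma^{-1}$. The damping is $R=\diag(0,a,0,a)$ with a function $a$. If $a>0$ a.e., then $\ker R$ is the same as for constant damping, and $\dist(x,\ker R)=\|Px\|$ with $Px=(0,x_2,0,x_4)^\top$.

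\begin{thm}\label{t:beam}
Let $a\in C[0,1]$ be positive on $(0,1]$ with $a(z)=O(z^N)$ as $z\to0$ for every $N$, and let $T_0\ge8$. Then $D(T)=O(T)$ for all $B$ and $x_0\in\XX$. On the other hand, there are $b\in L^\infty(0,1;\C^4)$ and $x_0\in\XX$ such that
$$
\limsup_{T\to\infty}\,T^{-\gamma}D(T)=\infty\qquad\text{for every }\gamma<1 .
$$
\end{thm}
\begin{proof}
\emph{Step 1: The resolvent.} The equation $(s-A)x=g$ is the boundary value problem for $x'=\Sigma((s-\Sigma_0+R)x-g)$. Since $\Sigma$ is Hermitian, the propagator of this ODE is bounded by $Ce^{|\Re s|}$ in both directions. For $g=0$ and $x(0)=(\xi_1,0,\xi_2,0)^\top$, set $M(s)\xi=(x_1(1),x_3(1))^\top$, and let $\Delta=\det M$. By variation of constants and Cramer's rule, $\Delta(s)$ and $\Delta(s)(s-A)^{-1}$ are entire and bounded by $Ce^{3|\Re s|}$.

For $s=i\om$, these homogeneous solutions satisfy $|x(z)|\asymp|\xi|$ and
$$
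(x_1\overline{x_2}+x_3\overline{x_4})'=a|Px|^2+i\om\big(2|Px|^2-|x|^2\big).
$$
The imaginary part shows that, for every interval $I\subset[0,1]$,
\begin{equation}\label{e:equi}
\int_I|Px|^2\,dz=\frac12\int_I|x|^2\,dz+O\big(|\xi|^2/|\om|\big).
\end{equation}
The real part then gives $c|\xi|^2\le\int_0^1a|Px|^2\,dz\le C|M(i\om)\xi||\xi|$ for large $|\om|$. Moreover, $A$ has no imaginary eigenvalues. Indeed, an eigenfunction would satisfy $Px=0$, hence $x_1'=x_3'+x_1=0$, and so $x=0$. Thus $|\Delta|\ge c$ on $i\R$ and, by Cauchy's estimate, on a strip around $i\R$. The resolvent is bounded on this strip. Consequently $(i\om-A)^{-1}\to0$ strongly as $|\om|\to\infty$, and $\calT$ is exponentially stable by the Gearhart--Pr\"uss theorem. In particular, trajectories with bounded controls are bounded, and $D(T)=O(T)$.

\emph{Step 2: The actuator.} Let $\delta_1=\frac12$ and $\delta_{k+1}=\delta_k^{2k}m_k$, where $m_k$ is the minimum of $\min\{1,a\}$ on $[\delta_k/2,1]$. We write $O(\delta_k^\infty)$ for terms that are $O(\delta_k^N)$ as $k\to\infty$ for every $N$. Fix $0\le\vphi\in C_c^\infty(\frac12,1)$ with integral one.

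The operator $J$ has compact resolvent, hence eigenvalues $i\om$ with $|\om|$ arbitrarily large. Its normalized eigenfunctions solve the ODE of Step~1 with $a=0$, so they have modulus $\asymp1$ and satisfy \eqref{e:equi}. For such eigenpairs $(i\om_k,\eta_k)$ we put
$$
w_k=\delta_k\vphi(\cdot/\delta_k)\eta_k,\qquad b_k=(i\om_k-A)w_k=-\vphi'(\cdot/\delta_k)\Sigma\eta_k+Rw_k .
$$
We choose $|\om_k|\ge\delta_k^{-2}$ inductively so large that $\|(i\om_k-A)^{-1}\sum_{j<k}b_j\|\le\delta_k^k$. The $b_k$ are uniformly bounded and have disjoint supports. So $b=\sum_kb_k$ is a bounded function, and $\|\sum_{j>k}b_j\|\le C\delta_{k+1}^{1/2}\le C\delta_k^k$. Let $X(s)=(s-A)^{-1}b$ and $Y=R^{1/2}X$. For large $k$, the flatness of $a$ and \eqref{e:equi} give
\begin{equation}\label{e:quasi}
\begin{aligned}
X(i\om_k)&=w_k+O(\delta_k^\infty),&\qquad Y(i\om_k)&=O(\delta_k^\infty),\\
\<w_k,\eta_k\>&\asymp\delta_k^2,&\|Pw_k\|&\asymp\delta_k^{3/2}.
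\end{aligned}
\end{equation}
Furthermore, $\<(i\om_k-A)x,\eta_k\>=\<Rx,\eta_k\>$ for $x\in\dom A$. We insert $x=X(i\om_k)$ and $x=X'(i\om_k)=-(i\om_k-A)^{-1}X(i\om_k)$, and obtain
\begin{equation}\label{e:slope}
\<b,\eta_k\>=O(\delta_k^\infty),\qquad\|Y'(i\om_k)\|\ge c\delta_k^2 .
\end{equation}

\emph{Step 3: Slow modes.} The function $\Pi(s)=\<Y(s),Y(-\bar s)\>$ is holomorphic in the strip, and its zero set is invariant under $s\mapsto-\bar s$. Taylor expansion gives
$$
\Pi(i\om_k+\sigma)=-\sigma^2\|Y'(i\om_k)\|^2+O(|\sigma|^3)+O(\delta_k^\infty).
$$
By \eqref{e:slope}, Rouch\'e's theorem applies on $|\sigma|=\delta_k^N$ for each $N\ge5$ and all large $k$. Hence $\Pi$ has zeros $s_k=i\om_k+O(\delta_k^\infty)$ with $\Re s_k\le0$. Since $Y(s_k)\perp Y(-\bar s_k)$, we have $\|Y(s_k)\|\le\|Y(s_k)-Y(-\bar s_k)\|\le C|\Re s_k|$. On the other hand, $X(s_k)=w_k+O(\delta_k^\infty)$, and integration over $[\delta_k/2,1]$ gives $\|Y(s_k)\|\ge cm_k^{1/2}\delta_k^{3/2}$. Thus, for all $k$ from some $k_0$ on,
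\begin{equation}\label{e:decay}
\Re s_k\le-c\,\delta_{k+1}.
\end{equation}
If $(x,u)$ is the difference of two admissible pairs, then \eqref{e:laplace} yields
\begin{equation}\label{e:orth}
\int_0^T\<R^{1/2}x(t),e^{s_kt}Y(s_k)\>\,dt=\wh u(-\bar s_k)\,\<Y(-\bar s_k),Y(s_k)\>=0 .
\end{equation}

\emph{Step 4: Admissible trajectories.} For $j\ge j_0:=k_0$ let
$$
U_j(s)=e^{-3(s-s_j)}\,\wh\vphi(s-s_j)\,\Delta(s)/\Delta(s_j).
$$
By Step~1 and the Paley--Wiener theorem, $U_j$ and $U_jX$ are the Laplace transforms of functions $u^j$ and $x^j$ that are supported in $[0,7]$ and bounded uniformly in $j$. Here $x^j$ is the response to $u^j$ from rest.

Let $T\ge8$, and let $\chi_j:\R\to[0,1]$ be continuous with $\chi_j=1$ on $(-\infty,0]$ and $\chi_j=0$ on $[T-7,\infty)$. Set $z_j(t)=\chi_j(t)e^{s_jt}$. Then $x^j*z_j$ is a trajectory from $X(s_j)$ at time $0$ to $0$ at time $T$, and its control $u^j*z_j$ is bounded by $C$ on $[0,T]$. For a small $c_0>0$, the trajectory $x=c_0\sum_{j\ge j_0}\delta_j\,x^j*z_j$ is therefore admissible, and
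$$
x_0:=c_0\sum_{j\ge j_0}\delta_jX(s_j)\in\XX .
$$

Fix $N\ge13$, on which the constants may now depend. Let $k$ be large, $\delta=\delta_k$, $T=\delta^{-N}$, and
$$
\wt x(t)=c_0\sum_{j_0\le j<k}\delta_je^{s_jt}X(s_j).
$$
For $j<k$ we take $\chi_j=1$ on $(-\infty,T-8]$. Then $x^j*z_j-e^{s_jt}X(s_j)=O(e^{-c\delta T})=O(1/T)$ on $[0,T]$ by \eqref{e:decay}. For $j\ge k$ we take $\chi_j$ affine on $[0,T-7]$. Then $x^j*z_j=z_jX(s_j)+O(1/T)$ on $[0,T]$, and $Y(s_j)=O(\delta_j^N)=O(1/T)$. Altogether, $R^{1/2}(x-\wt x)=O(1/T)$ on $[0,T]$. By \eqref{e:orth} and Lemma~\ref{l:compare}, the function $d=x^\star-\wt x$ satisfies
\begin{equation}\label{e:d}
\|R^{1/2}d\|_{L^2(0,T;\calH)}\le CT^{-1/2}.
\end{equation}

\emph{Step 5: The $k$-th mode persists.} The function $d$ solves \eqref{e:dyn} with some control $u_d$, and both are bounded uniformly in $k$. Put $\ell(t)=e^{-i\om_kt}\<d(t),\eta_k\>$ and $t_1=\delta^7T$. By \eqref{e:quasi}, $|\ell(0)|\asymp\delta^3$. Since $|\ell'|\le\|Rd\|+|\<b,\eta_k\>u_d|$, the estimates \eqref{e:slope} and \eqref{e:d} give $\ell=\ell(0)+O(\delta^{7/2})$ on $[0,t_1]$.

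Write $\mathcal Mg=t_1^{-1}\int_0^{t_1}e^{-i\om_kt}g(t)\,dt$. By \eqref{e:laplace} and \eqref{e:quasi},
$$
\mathcal Md=(\mathcal Mu_d)\,w_k+O(\delta^{N-7}).
$$
As $\<\mathcal Md,\eta_k\>$ is the mean of $\ell$, it follows that $|\mathcal Mu_d|\ge c\delta$, and then $\|P\mathcal Md\|\ge c\delta^{5/2}$. By \eqref{e:decay}, $\mathcal M\wt x=O(\delta^{N-8})$. Hence
$$
\int_0^T\|Px^\star\|^2\,dt\ge t_1\|P\mathcal Mx^\star\|^2\ge c\,\delta^{12}T=c\,T^{1-12/N}.
$$
Neither $b$ nor $x_0$ depends on $N$, so the theorem follows.
\end{proof}

\section{Absence of pointwise turnpike rates}\label{s:rate}
We finally turn to the conclusion of \cite[Thm.~6]{PSFMW}. The following result applies in particular to operators satisfying \eqref{e:gap}, such as the constant damping of the beam. In the construction, clusters of undamped modes make it optimal to postpone half of a control pulse until time $T/2$.

\begin{thm}\label{t:rate}
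Let $R\ge0$ be self-adjoint with $R\ne0$ and $\dim\ker R=\infty$, and let $\eps(T)\to0$ as $T\to\infty$. Then there are a skew-adjoint $J$, with respect to which $R$ has relative bound at most $\frac12$, a vector $b\in\calH$, a state $x_0\in\XX$ and horizons $T_k\to\infty$ such that every optimal trajectory for $T=T_k$ and $x_T=0$ satisfies
$$
\int_{T_k/2}^{T_k/2+1}\dist^2(x^\star(t),\ker R)\,dt\ge\eps(T_k).
$$
\end{thm}
\begin{proof}
\emph{Step 1: The system.} Let $\beta_j=1/j!$. Choose positive integers $L_j$ such that $\eps(2L_j)\le\beta_j^6/j$ and, for $j\ge2$, the quotient $L_j/L_{j-1}$ is an integer not less than $j^2\beta_j^{-6}$. For $\om_j\in\frac{2\pi}{L_j}\mathbb Z$ put
$$
\Lambda_j=\tfrac{2\pi}{L_j}\mathbb Z\cap[\om_j-j,\om_j+j],\qquad\Lambda=\bigcup_j\Lambda_j .
$$
The cardinality $|\Lambda_j|$ does not depend on $\om_j$. So we can choose the $\om_j$ inductively such that $\dist(\Lambda_n,\Lambda_j)\ge j\beta_j^{-2}+2\pi\tau^{-1}4^j(|\Lambda_n|+|\Lambda_j|)$ for $n<j$. Then, for every $j$,
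\begin{equation}\label{e:sparse}
\min_{n\ne j}|\om_n-\om_j|\ge j\beta_j^{-2},\qquad\sum_{\la\in\Lambda\setminus\Lambda_j}\frac{2\pi}{|\la-\om_j|}\le\frac\tau2 .
\end{equation}
On $\calK=\ell^2(\mathbb N)\oplus\ell^2(\Lambda)$ let
$$
J_0=\diag(i\om_j)\oplus\diag(i\la),\qquad\eta=(\beta,0),\qquad b=(\beta,\gamma),\qquad R_0=\kappa\<\cdot,\eta\>\eta,
$$
where $\gamma\in\ell^2(\Lambda)$ has no zero entries. To fix $\kappa$, take a unit vector $e_0\in\ran E((0,M])$ for a suitable $M$, and set $\kappa=\<Re_0,e_0\>/\|\eta\|^2$. Identify $\calK$ unitarily with $\calV=\C e_0\oplus\ker R$ such that $\eta=\|\eta\|e_0$. Then $R_\calV=R_0$, and $\dist(x,\ker R)=|\<x,\eta\>|/\|\eta\|$ on $\calV$. By Lemma~\ref{l:embed} we may work in $\calK$.

\emph{Step 2: Pulses.} Let $\vphi$ be a smooth probability density supported in $[0,\tau/2]$. Let $\vphi_j$ be its convolution with all the measures $\frac12(\delta_0+\delta_{\pi/|\la-\om_j|})$, $\la\in\Lambda\setminus\Lambda_j$, each taken twice, where $\delta_t$ now denotes the Dirac mass at $t$. By \eqref{e:sparse}, $\vphi_j$ is a probability density supported in $[0,\tau]$. It is bounded uniformly in $j$, and so is each of its derivatives. The Laplace transform of $g_j(t)=e^{i\om_jt}\vphi_j'(t)$ vanishes twice at $i\la$ for all $\la\in\Lambda\setminus\Lambda_j$.

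Let $\xi$ solve $\dot\xi_n=i\om_n\xi_n+\beta_ng_j$, $n\in\mathbb N$, with $\xi(0)=0$. Then $\xi$ vanishes for $t\ge\tau$, and $\xi_j=\beta_je^{i\om_jt}\vphi_j$. For $n\ne j$, integration by parts gives $|\xi_n|\le C\beta_n/|\om_n-\om_j|$. By \eqref{e:sparse}, the function $v_j=\<\xi,\beta\>$ satisfies
$$
v_j(t)=\beta_j^2\big(e^{i\om_jt}\vphi_j(t)+O(1/j)\big).
$$
Moreover, $\xi$ is the first component of the response to the control $u_j=g_j+\kappa v_j$, which is bounded uniformly in $j$. As $\wh v_j(s)=\wh g_j(s)\sum_n\beta_n^2/(s-i\om_n)$, we have $\wh u_j(i\la)=0$ for $\la\in\Lambda\setminus\Lambda_j$.

Let $c_0>0$ be small. We define $x_0$ to have first component $0$ and second component with entries $-c_0\beta_j\gamma_\la\wh u_j(i\la)$ for $\la\in\Lambda_j$. For positive integers $N_j$ with $(N_j-1)L_j+\tau\le T$, consider
$$
u=c_0\sum_j\frac{\beta_j}{N_j}\sum_{n=0}^{N_j-1}u_j(\cdot-nL_j).
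$$
This control has values in $\UU$. For $\la\in\Lambda_j$ we have $e^{i\la L_j}=1$ and hence $\wh u(i\la)=c_0\beta_j\wh u_j(i\la)$. So $u$ steers $x_0$ to $0$ in time $T$. Taking all $N_j=1$ shows that $x_0\in\XX$.

\emph{Step 3: Comparison.} Let $T=T_k=2L_k$. Take $N_j=L_k/L_j$ for $j<k$, $N_k=2$, and $N_j=1$ for $j>k$. The translates of $v_j$ do not overlap, so the $j$-th term of $u$ contributes at most $C\beta_j^3N_j^{-1/2}$ to the $L^2$-norm of $v=\<x,\eta\>$. Therefore
$$
\big\|v-\tfrac12c_0\beta_k^3w\big\|_{L^2(0,T)}\le C\beta_k^3/k,\qquad w(t):=e^{i\om_kt}\big(\vphi_k(t)+\vphi_k(t-L_k)\big).
$$
The function $w$ is $L_k$-periodic on $[0,T]$. By Parseval's identity, deleting its Fourier modes outside $\Lambda_k$ changes it by at most $\sqrt2\,\|\vphi_k'\|_{L^2}/k$ in $L^2(0,T)$. So $v$ lies within $C\beta_k^3/k$ of some $\wt v\in\operatorname{span}\{e^{i\la t}:\la\in\Lambda_k\}$.

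Let $(x^\circ,u^\circ)$ be the difference of two admissible pairs, and let $\la\in\Lambda$. The equation for the coordinate $\la$ gives $\wh{u^\circ}(i\la)=0$. By \eqref{e:laplace}, $\wh{x^\circ}(i\la)\in\ker(A-i\la)\subset\ker R_0$, which means that $\<x^\circ,\eta\>$ is orthogonal to $e^{i\la t}$. Hence Lemma~\ref{l:compare} applies to $\wt v$, and
$$
\big\|\<x^\star,\eta\>-\tfrac12c_0\beta_k^3w\big\|_{L^2(0,T)}\le C\beta_k^3/k .
$$
Since $\|w\|_{L^2(L_k,L_k+1)}\ge1$, the integral in the theorem is at least $c\beta_k^6\ge\eps(T_k)$ for large $k$. It remains to discard the first few horizons.
\end{proof}

\begin{rem}
For $R$ as in Theorem~\ref{t:rate}, there is no positive function $r(t)\downarrow0$ such that
$$
\dist(x^\star(t),\ker R)\le K\big(r(t)+r(T-t)\big)
$$
holds for all $J$, $B$ and $x_0\in\XX$, even if $K$ may depend on these data. To see this, apply the theorem with $\eps(T)=r(T/2-1)$ for $T\ge2$.
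\end{rem}

\section{Conclusions}\label{s:con}
A dissipation operator guarantees the subspace turnpike for all systems if and only if it has a spectral gap. Without a gap, the worst optimal trajectories attain the growth bound that holds for arbitrary trajectories. With a gap, there is still no universal pointwise rate if $R\neq0$ has an infinite-dimensional kernel. We have not decided whether the beam loses its turnpike for smooth actuators or for damping that vanishes to finite order, nor whether a universal pointwise rate exists when $R$ has a gap and a finite-dimensional kernel.

\end{document}
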